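\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\SWP}{{\sf MaxSWP}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Partition with Social Distance beyond Trees:
A Nearly Tight Lower Bound for Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Partition with Social Distance beyond Trees}
\institute{}
\maketitle

\begin{abstract}
The problem \SWP{} asks for a partition of a graph with maximum social
welfare, where a vertex values each member of its coalition by the reciprocal
of their distance. Okubo, Hanaka and Ono solved it in linear time on trees
and proved it NP-hard on 4-regular graphs. We show how far these two results
can be extended. Our main theorem is that \SWP{} is W[1]-hard parameterized
by the treewidth $w$ and, under the Exponential Time Hypothesis, cannot be
solved in time $f(w)\,n^{o(2^w)}$ for any computable $f$, even on bipartite
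graphs. An algorithm with running time $f(w)\,n^{O(w^2 2^w)}$ shows that this
exponent is tight up to a factor of $O(w^2)$. We also prove that \SWP{} is
NP-hard on bipartite graphs with vertex cover number $O(\log n)$, and on
3-regular graphs of girth at least any fixed constant.

\keywords{graph partition \and social distance \and treewidth \and
Exponential Time Hypothesis}
\end{abstract}

\section{Introduction}
In a social network, a person benefits from direct acquaintances and, to a
smaller extent, from people who can be reached through them. A criterion for
dividing the network into groups should reflect both kinds of contact.
Br\^anzei and Larson~\cite{BL} proposed such a criterion. A member of a
coalition adds up the reciprocals of its distances to the other members,
measured inside the coalition, and divides by the size of the coalition. The
total of these utilities is the social welfare, and \SWP{} is the problem of
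maximizing it over all partitions.

The problem is NP-hard on graphs of maximum degree 6~\cite{BFO}. Okubo,
Hanaka and Ono~\cite{OHO} strengthened this to 4-regular graphs and gave a
linear-time algorithm for trees. Their algorithm rests on a short list of
shapes: every coalition in an optimal partition of a tree is a star, a path
on four vertices, or the five-vertex tree of diameter~3.

Dynamic programming on trees often extends to graphs of treewidth $w$ with
running time $f(w)\,n$. When the objective involves the sizes of the parts,
one expects $n^{O(w)}$ instead, because a few counters are needed for each
part that meets a bag. This is the bound known for the closely related
unweighted fractional hedonic games~\cite{HIO}. We ask whether the tree
algorithm for \SWP{} has an extension of either kind.

\subsection{Our contribution}
Under the Exponential Time Hypothesis (ETH) it has neither, and the exponent
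of $n$ must grow exponentially in $w$. We prove that \SWP{} is W[1]-hard
parameterized by $w$, and that under ETH it has no $f(w)\,n^{o(2^w)}$-time
algorithm (Theorem~\ref{th:main}). This holds on bipartite graphs, and also
for the larger parameter treedepth. The reduction builds one large coalition
around $w-O(1)$ vertices. The pairs at distance 4 in this coalition encode
the squared length of a vector of dimension $\Omega(2^w)$.

To show that $2^w$ is the right rate of growth, we extend the list of shapes
in~\cite{OHO} to treewidth $w$ and derive an $f(w)\,n^{O(w^2 2^w)}$-time
algorithm (Theorem~\ref{th:alg}). Hence, under ETH, the infimum of the
numbers $c$ for which time $f(w)\,n^{O(c^w)}$ is achievable is exactly~2.

We add two further hardness results. First, \SWP{} is NP-hard on bipartite
graphs with vertex cover number $\tau=O(\log n)$, so under ETH even time
$2^{2^{o(\tau)}}n^{O(1)}$ is impossible (Theorem~\ref{th:vc}). Second, it is
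NP-hard on 3-regular graphs of girth at least any fixed constant
(Theorem~\ref{th:cubic}). This lowers the degree in~\cite{OHO} to the least
possible value unless P${}={}$NP.

\subsection{Related work}
Ganian et al.~\cite{GHK} study a variant in which utilities are not
normalized and are given by a fixed scoring vector that forbids large
distances. They solve that variant in polynomial time on graphs of bounded
treewidth, with an exponent that is exponential in $w$, and they point out
that the complexity of the original model is open even for bounded vertex
cover number. We know of no published lower bound for \SWP{} in terms of
treewidth or vertex cover number.

In fractional hedonic games only direct neighbors contribute to the utility.
Bazgan, Casel and Cazals~\cite{BCC} prove that the corresponding problem is
NP-hard on cubic graphs, and Hanaka, Ikeyama and Ono~\cite{HIO} give the
$n^{O(w)}$-time algorithm mentioned above. Theorem~\ref{th:main} therefore
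separates the two models under ETH.

The closest lower bound is due to Agrawal, Marx, Neuen and
Slusallek~\cite{AMNS}. They show that under ETH {\sf Square Coloring} has no
$f(w)\,n^{(2-\eps)^w}$-time algorithm for any $\eps>0$. We share their
overall plan, which is to start from a vector sum problem, to represent a
number $a$ by two groups of sizes $R+a$ and $R-a$, and to address coordinates
by subsets of a separator of logarithmic size. Such separators also underlie
the double-exponential bounds of Foucaud et al.~\cite{FGK}. Our source
problem is obtained by adapting a reduction of Abboud, Lewi and
Williams~\cite{ALW}, and Theorem~\ref{th:vc} uses a covering argument of
Alon~\cite{Alon}. What is particular to \SWP{} is that every partition is
feasible, so the welfare alone has to enforce both the choices and the
equations.

\bigskip
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:alg} describes the
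optimal coalitions in graphs of small treewidth and gives the algorithm.
Section~\ref{sec:main}, which is independent of Section~\ref{sec:alg}, proves
the main lower bound. Section~\ref{sec:more} states the other hardness
results. Statements marked with (*) are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Terminologies}
Graphs are finite, simple and undirected, and $n$ is the number of vertices
of the input graph $G$. We write $[p]=\{1,\dots,p\}$, $G[C]$ for an induced
subgraph, and $P_s$ for the path on $s$ vertices. Vertices in different
components are at distance $\infty$, and $1/\infty=0$. Two vertices are
\emph{far} if their distance is at least~3.

See~\cite{Book} for treewidth, nice tree decompositions, W[1] and ETH. The
\emph{treedepth} of $G$ is the least number of rounds needed to delete all
vertices, if each round deletes one vertex from every component. It is at
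least the treewidth plus one. The letter $f$ denotes a computable function,
not always the same one.

In {\sf Multicolored Clique}, we are given a $\nu$-vertex graph with a vertex
partition $V_1,\dots,V_k$, and we ask for a clique with one vertex in each
$V_i$. This problem is W[1]-hard parameterized by $k$, and under ETH it has
no $f(k)\,\nu^{o(k)}$-time algorithm~\cite[Chapters 13 and 14]{Book}.

\subsection{Coalition and Surplus}
The parts of a partition $\mathcal C$ of $V(G)$ are called
\emph{coalitions}. The \emph{utility} of $v\in C$ and the \emph{social
welfare} of $\mathcal C$ are
\[
U(v,C)=\frac1{|C|}\sum_{u\in C\setminus\{v\}}\frac1{dist_{G[C]}(u,v)},
\qquad
\varphi(G,\mathcal C)=\sum_{C\in\mathcal C}\sum_{v\in C}U(v,C).
\]
A partition is \emph{optimal} if it maximizes $\varphi(G,\mathcal C)$. In
hardness results, \SWP{} is the question whether the optimum reaches a given
rational number.

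\begin{proposition}[\cite{OHO}]\label{prop:conn}
Every coalition of an optimal partition induces a connected graph.
\end{proposition}

It is convenient to measure welfare against a baseline of $1/2$ per vertex.
Let $H$ be a graph on $s$ vertices. Give each unordered pair of distinct
vertices $u,v$ the \emph{weight} $2/dist_H(u,v)-1$, and let $W(H)$ be the
total weight. An edge has weight $1$, a pair at distance 2 has weight $0$,
and a far pair has weight at most $-1/3$. The \emph{surplus} of $H$ is
\begin{equation}\label{eq:surplus}
\sigma(H)=\varphi(H,\{V(H)\})-\frac s2=\frac{W(H)}s-\frac12
\le\frac{|E(H)|}s-\frac12 .
\end{equation}
For example, a star on $s$ vertices has surplus $1/2-1/s$, and
$\sigma(P_4)=1/6$. Adding edges never decreases the surplus. The surplus of a
partition is $\sum_{C\in\mathcal C}\sigma(G[C])=\varphi(G,\mathcal C)-n/2$.
The first half of the next lemma is due to Br\^anzei and Larson~\cite{BL}.

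\begin{lemma}\label{lem:stars}
A connected graph on $s$ vertices has a partition of surplus at least $0$ if
$s\ge2$, and of surplus at least $1/6$ if $s\ge3$.
\end{lemma}
\begin{proof}
A minimal set of edges covering all vertices is a spanning forest of stars,
each with at least two vertices. Each star has surplus at least $0$, and at
least $1/6$ if it has three or more vertices. If $s\ge3$ and all stars are
single edges, merge two of them that are joined by an edge. The new coalition
is spanned by $P_4$. \qed
\end{proof}

We call $H$ \emph{irreducible} if $\{V(H)\}$ is an optimal partition of $H$.
Every coalition of an optimal partition induces an irreducible graph, since
otherwise we could refine it. An irreducible graph is connected by
Proposition~\ref{prop:conn}. If it has at least two vertices, its surplus is
nonnegative by Lemma~\ref{lem:stars}.

\section{Optimal partition of a graph with small treewidth}\label{sec:alg}
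We first show that an irreducible graph of treewidth $w$ arises from a graph
of size $f(w)$ by duplicating vertices and edges, and that $O(w2^w)$ counters
determine its surplus. We then store these counters in a dynamic program.

\subsection{Irreducible graphs with small treewidth}
In this subsection $H$ is irreducible and has treewidth at most $w$, where
$w\ge1$.

\begin{lemma}\label{lem:Z}
There is a set $Z$ of at most $18w$ vertices such that every component of
$H-Z$ has at most two vertices.
\end{lemma}
\begin{proof}
Take a maximal family of disjoint three-vertex paths, say $k$ of them, and
let $Z$ be their union. By maximality the components of $H-Z$ are as
required. If $k\ge1$, grow the paths into a partition of $V(H)$ into $k$
connected sets and apply Lemma~\ref{lem:stars} to each set. This gives
$k/6\le\sigma(H)$. Since $|E(H)|\le w|V(H)|$, we have $\sigma(H)\le w$
by~\eqref{eq:surplus}. Thus $|Z|=3k\le18w$. \qed
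\end{proof}

Fix such a set $Z$, and call the components of $H-Z$ \emph{pieces}. Two
pieces are in the same \emph{class} if some bijection between them preserves
neighborhoods in $Z$. We speak of \emph{vertex classes} and \emph{edge
classes} according to the size of the pieces. A class is \emph{large} if it
has more than $\theta=3(36w+1)$ pieces.

Exchanging two pieces of one class is an automorphism. Moreover, deleting one
of two such pieces changes no distance between the remaining vertices,
because any walk can be rerouted through the other piece.

\begin{lemma}\label{lem:classes}
\begin{enumerate}
\item[(a)] There are at most $18w2^w$ large vertex classes.
\item[(b)] Let $Q,Q'$ be distinct pieces from large classes, where $Q$ is an
edge. Then every vertex of $Q$ is at distance exactly $2$ from every vertex
of $Q'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix a tree decomposition of $H$ of width at most $w$. If two vertices
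share no bag, then one bag on the path between their subtrees contains all
their common neighbors, so they have at most $w+1$ common neighbors. Join two
vertices of $Z$ whenever they have at least $w+2$ common neighbors in $H$.
The resulting graph on $Z$ has treewidth at most $w$. It is therefore
$w$-degenerate and has at most $|Z|2^w$ nonempty cliques. A large vertex
class is determined by its neighborhood, which is such a clique.

(b) Let $s=|V(H)|$. Since $H$ is irreducible and $\sigma(P_2)=0$, we have
$W(H)/s\ge W(H-Q)/(s-2)$. Also $W(H)\ge s/2>0$, so $W(H)>W(H-Q)$. Deleting
$Q$ preserves distances, and hence the pairs meeting $Q$ have positive total
weight. At most $2|Z|+1$ of them are edges, so fewer than $\theta$ are far.

Suppose that $u\in Q$ is far from a vertex of $Q'$. By symmetry, $u$ is far
from a vertex of every piece other than $Q$ in the class of $Q'$. This gives
at least $\theta$ far pairs, a contradiction. Finally, no edge joins $Q$ and
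$Q'$. \qed
\end{proof}

A \emph{template} is a connected graph $T$ with a set $Z$ such that the
conclusions of Lemmas~\ref{lem:Z} and~\ref{lem:classes} hold and every class
has at most $\theta+1$ pieces. Templates have at most $f(w)$ vertices and can
be listed in time $f(w)$. For a vector $\mathbf x$ of nonnegative integers,
let $T(\mathbf x)$ be obtained by adding $x_i$ pieces to the $i$-th large
class of $T$. Trimming every large class of $H$ to $\theta+1$ pieces
preserves distances, so $H$ has the form $T(\mathbf x)$.

Let $a_i$ be the increase of $W(T)$ caused by adding one piece to class $i$.
Let $I$ index the large vertex classes, and let $b_{ij}$ be the weight of a
pair of vertices from distinct classes $i,j\in I$. Any other pair of vertices
from two different added pieces is at distance 2, either by
Lemma~\ref{lem:classes}(b) or because the two vertices are twins. Hence
\[
W(T(\mathbf x))=W(T)+\sum_i a_ix_i+\sum_{i,j\in I,\ i<j}b_{ij}x_ix_j .
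\]
It follows that $\sigma(T(\mathbf x))$ is determined by $T$ and the
\emph{profile}
\[
\Bigl((x_i)_{i\in I},\ \sum_{i\notin I}x_i,\ \sum_{i\notin I}a_ix_i\Bigr).
\]
The profile is linear in $\mathbf x$. The $a_i$ are rationals depending only
on $T$, so for graphs with at most $n$ vertices the profile ranges over a set
of size at most $f(w)\,n^{18w2^w+2}$.

\subsection{Algorithm}
Let $G$ have treewidth at most $w$. For a template $T$, call the vertices of
$T^+=T(1,\dots,1)$ \emph{roles}. Those of $T$ are \emph{fixed} and the others
are \emph{free}. A \emph{layout} is a spanning subgraph $G'$ of $G$, with
each vertex labeled by a template and one of its roles, that satisfies the
following conditions.
\begin{enumerate}
\item The ends of an edge of $G'$ have the same template $T$, and their roles
are adjacent in $T^+$.
\item Let $r,r'$ be adjacent roles. Unless $r$ is fixed and $r'$ is free,
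every vertex of role $r$ has exactly one $G'$-neighbor of role $r'$.
\item Every component of $G'$ contains each fixed role of its template
exactly once.
\end{enumerate}
These conditions say precisely that each component is a labeled copy of some
$T(\mathbf x)$. Here $x_i$ is the number of vertices that carry one
designated free role of class $i$.

The \emph{value} of a layout is the total surplus of its components. The
vertex sets of the components form a partition of $G$ whose surplus is at
least this value. Conversely, the graphs induced by an optimal partition form
a layout. So it suffices to find a layout of maximum value.

We compute a nice tree decomposition of width at most $w$, with an empty root
bag, in which every edge is introduced exactly once~\cite{Bod,Book}. The
state of a partial layout at a node consists of
\begin{itemize}
\item the label of each bag vertex, and the set of its requirements in
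Condition~2 that are already met;
\item the partition of the bag into blocks given by the components of the
partial layout;
\item for each block, the set of fixed roles and the profile of the forgotten
vertices in its component.
\end{itemize}
For each state we store the maximum total surplus of the components that no
longer meet the bag. The transitions are as follows.
\begin{description}
\item[Introduce a vertex.] Try every label, and open a new block.
\item[Introduce an edge.] Either skip the edge, or use it if Condition~1
holds. In the latter case mark the requirements that it meets, and merge the
blocks of its ends if they differ.
\item[Forget a vertex.] Check that all its requirements are met, and record
its role in the set of fixed roles or the profile of its block. If the block
becomes empty, check that all fixed roles are present, and add the surplus
computed from the profile.
\item[Join.] Combine two states with equal labels. Add their values, unite
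the sets of requirements met, and merge intersecting blocks.
\end{description}
When blocks merge, their profiles are added and their sets of fixed roles are
united. A transition is rejected if it meets a requirement twice or records a
fixed role twice in one component. In this way Conditions 1--3 are checked
exactly, and each component is counted once.

A bag has at most $w+1$ blocks, so there are at most
$f(w)\,n^{(w+1)(18w2^w+2)}$ states per node. A join examines pairs of states.
All stored values are integer multiples of $1/(2(n!)^2)$, so exact arithmetic
takes polynomial time. Tracing back an optimal layout proves the following.

\begin{theorem}\label{th:alg}
There is a computable function $f$ such that \SWP{} on graphs of treewidth at
most $w$, $w\ge1$, can be solved in time $f(w)\,n^{O(w^2 2^w)}$.
\end{theorem}

\section{Hardness result of \SWP{} for graphs with small treewidth}
\label{sec:main}
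We reduce from {\sf Vector Partition}. An instance consists of vectors
$v_1,\dots,v_N\in\{-\beta,\dots,\beta\}^d$, and the question is whether
$\sum_j\eps_jv_j=0$ for some signs $\eps\in\{+1,-1\}^N$.

\begin{lemma}[*]\label{lem:vp}
An instance of {\sf Multicolored Clique} can be transformed in time
$f(k)\,\nu^{O(1)}$ into an equivalent instance of {\sf Vector Partition} with
$d=2k+2$ and $N,\beta\le f(k)\,\nu^{O(1)}$.
\end{lemma}

The equations will be tested by a single coalition of the following form.

\begin{lemma}\label{lem:core}
Take a complete bipartite graph with sides $X$ and $F$ of sizes $q\ge1$ and
$M\ge1$. Add $a$ vertices, each joined to a nonempty subset of $X$ and to
nothing else. Let $e$ be the number of added edges, and let $\mu$ be the
number of pairs of added vertices with disjoint neighborhoods. The resulting
graph has surplus
\[
q-\frac12-\frac{q^2+\frac43(qa-e)+\frac12\mu}{M+q+a}.
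\]
\end{lemma}
\begin{proof}
The $qa-e$ nonadjacent pairs formed by an added vertex and a vertex of $X$
are at distance 3. The pairs counted by $\mu$ are at distance 4. No other
pair is far. Thus $W=qM+e-(qa-e)/3-\mu/2$, and we
apply~\eqref{eq:surplus}. \qed
\end{proof}

\subsection{Reduction}
Let $p=\lceil\log_2d\rceil+1$. The set $[p]$ has $2^{p-1}\ge d$ subsets of
odd size. We identify the $d$ coordinates with $d$ of these subsets, and put
$v_j(S)=0$ for every other $S\subseteq[p]$. For $Y\subseteq[p]$ define
\[
g_j(Y)=\sum_{S\supseteq Y}(-1)^{|S\setminus Y|}v_j(S).
\]
Then $|g_j(Y)|\le d\beta$, and M\"obius inversion gives
\begin{equation}\label{eq:mobius}
\sum_{Y\supseteq S}g_j(Y)=v_j(S)\qquad\text{for all }S\subseteq[p].
\end{equation}
We use the parameters
\begin{gather*}
q=p+2,\qquad R=d\beta+1,\qquad h=2^{p+1}R,\\
L=q+2Nh,\qquad t=10NL,\qquad M=8t^2L^2 .
\end{gather*}

We construct a bipartite graph $G$ whose two sides are called \emph{hubs} and
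\emph{followers}. The hubs are the $q$ vertices of
$X=\{x_1,\dots,x_p,x',x''\}$ and three vertices $c_j,y_j^+,y_j^-$ for each
$j\in[N]$. Write $X_Y=\{x_i\mid i\in Y\}$. There are three kinds of
followers.
\begin{enumerate}
\item The set $F$ consists of $M$ followers with neighborhood $X$.
\item For each $j\in[N]$ and each sign $\eta$, the set $B_j^\eta$ consists of
$t$ followers with neighborhood $\{c_j,y_j^\eta\}$.
\item For each $j\in[N]$ and each sign $\eta$, the set $A_j^\eta$ contains,
for every $Y\subseteq[p]$,
\begin{itemize}
\item $R+\eta\,g_j(Y)$ followers with neighborhood
$X_Y\cup\{x',y_j^\eta\}$, and
\item $R-\eta\,g_j(Y)$ followers with neighborhood
$X_Y\cup\{x'',y_j^\eta\}$.
\end{itemize}
\end{enumerate}
Each set $A_j^\eta$ has $h$ vertices and sends $\sum_Y2R(|Y|+1)$ edges to
$X$, regardless of $j$ and $\eta$. Every follower has degree at most $q$. The
number of vertices outside $F$ is $n'=L+3N+2Nt\le3Nt$, and hence $M\ge6Nn'$.
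Since $2^p\le4d$, the graph can be built in time polynomial in $N$, $d$ and
$\beta$.

Every component of $G-X$ is a single vertex of $F$ or contains exactly one
$c_j$. In the latter case, deleting $c_j$ leaves two stars. Thus $G$ has
treedepth at most $q+3$, and treewidth at most
\begin{equation}\label{eq:tw}
q+2=\lceil\log_2d\rceil+5 .
\end{equation}

The hub $c_j$ is meant to choose a sign by joining one of $y_j^+$ and
$y_j^-$. For $\eps\in\{+1,-1\}^N$, the \emph{canonical partition}
$\mathcal C_\eps$ consists of
\[
C_0=X\cup F\cup\bigcup_{j\in[N]}A_j^{\eps_j}
\]
and, for each $j\in[N]$, the two coalitions
\[
D_j=\{c_j,y_j^{\eps_j}\}\cup B_j^{\eps_j},\qquad
D'_j=\{y_j^{-\eps_j}\}\cup B_j^{-\eps_j}\cup A_j^{-\eps_j}.
\]
Here $G[D_j]$ is $K_{2,t}$, and $G[D'_j]$ is a star on $t+h+1$ vertices.

\begin{lemma}\label{lem:value}
One can compute in polynomial time a rational number $\Phi$ such that, for
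every $\eps$,
\[
\varphi(G,\mathcal C_\eps)=\Phi-
\frac{\bigl\|\sum_j\eps_jv_j\bigr\|_2^2}{2(M+q+Nh)} .
\]
\end{lemma}
\begin{proof}
The surpluses of $D_j$ and $D'_j$ do not depend on $\eps$.
Lemma~\ref{lem:core} applies to $G[C_0]$ with $a=Nh$, and $e$ does not depend
on $\eps$ either. It remains to compute $\mu$.

Let $g=\sum_j\eps_jg_j$ and $z=\sum_j\eps_jv_j$. Two added vertices have
disjoint neighborhoods in $G[C_0]$ exactly when these neighborhoods are
$X_Y\cup\{x'\}$ and $X_{Y'}\cup\{x''\}$ with $Y\cap Y'=\emptyset$. Summing
over the $3^p$ ordered pairs of disjoint sets, we get
\[
\mu=\sum_{Y\cap Y'=\emptyset}\bigl(NR+g(Y)\bigr)\bigl(NR-g(Y')\bigr)
=3^pN^2R^2-\sum_{Y\cap Y'=\emptyset}g(Y)g(Y'),
\]
where the linear terms cancel by symmetry. The sum
$\sum_{S\subseteq Y\cap Y'}(-1)^{|S|}$ equals $1$ if $Y\cap Y'=\emptyset$ and
$0$ otherwise. By~\eqref{eq:mobius},
\[
\sum_{Y\cap Y'=\emptyset}g(Y)g(Y')
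=\sum_S(-1)^{|S|}\Bigl(\sum_{Y\supseteq S}g(Y)\Bigr)^2
=\sum_S(-1)^{|S|}z(S)^2=-\|z\|_2^2,
\]
because $z$ is supported on sets of odd size. Therefore
$\mu=3^pN^2R^2+\|z\|_2^2$, and Lemma~\ref{lem:core} gives the claim. \qed
\end{proof}

\subsection{Lower bound for \SWP}
We now rule out all other partitions.

\begin{lemma}\label{lem:canon}
Every optimal partition of $G$ is canonical.
\end{lemma}
\begin{proof}
Give the price $1$ to each vertex of $X$ and each $c_j$, the price $1/2$ to
each $y_j^\eta$, and the price $0$ to each follower. Let $\pi(C)$ be the
total price of $C$, and call $\delta(C)=\pi(C)-\sigma(G[C])$ the
\emph{deficit} of $C$. A partition is optimal if and only if it minimizes the
total deficit.

In a canonical partition, $\delta(D_j)=4/(t+2)$ and
$\delta(D'_j)=1/(t+h+1)$. For $C_0$, the numerator in Lemma~\ref{lem:core} is
at most $q^2+\frac43qa+\frac14a^2\le L^2$, so
$\delta(C_0)\le1/2+1/(8t^2)$. Put
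\[
\delta_0=\frac12+N\Bigl(\frac4{t+2}+\frac1{t+h+1}\Bigr)
\le\frac12+\frac1{2L}.
\]
Then an optimal partition $\mathcal C^*$ satisfies
\begin{equation}\label{eq:budget}
\sum_{C\in\mathcal C^*}\delta(C)\le\delta_0+\frac1{8t^2}
<\frac12+\frac1L<\frac34 .
\end{equation}

\medskip\noindent\emph{Step 1: a lower bound on each deficit.}
For a coalition $C$, let $J$ be its set of hubs. Let $\Delta$ be the largest
number of neighbors in $J$ of a follower in $C$, with $\Delta=0$ if $C$ has
no follower. Put
\[
\kappa(C)=\pi(J)+\tfrac12-\Delta .
\]
Every edge has exactly one follower as an end, so $G[C]$ has at most
$\Delta|C|$ edges. By~\eqref{eq:surplus}, $\delta(C)\ge\kappa(C)$.

A follower has at most one neighbor of price $1/2$, and its other neighbors
have price $1$. Hence $\kappa(C)$ is a nonnegative multiple of $1/2$. Call
$C$ \emph{tight} if $\kappa(C)=0$. In a tight coalition, $J$ contains a hub
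$y_j^\eta$, and some follower of $C$ is adjacent to all of $J$. So
$\Delta=|J|$, and $J$ has one of the forms
\begin{equation}\label{eq:forms}
\{y_j^\eta\},\qquad\{y_j^\eta,c_j\},\qquad
\{y_j^\eta\}\cup X'\ \text{ with }\emptyset\ne X'\subseteq X .
\end{equation}
For a tight coalition, let $r$ be the number of its vertices, hubs included,
that are not adjacent to all of $J$. Then $G[C]$ has at most $\Delta|C|-r$
edges, so
\begin{equation}\label{eq:tight}
\delta(C)\ge r/|C| .
\end{equation}

\medskip\noindent\emph{Step 2: the hubs.}
No vertex of $F$ is adjacent to a hub $y_j^\eta$. By~\eqref{eq:tight}, a
tight coalition with at least $3n'$ vertices of $F$ has deficit at least
$3/4$, which~\eqref{eq:budget} excludes. There are at most $2N$ tight
coalitions in $\mathcal C^*$, and $|F|\ge6Nn'$. So some coalition
$C_0\in\mathcal C^*$ is not tight. By~\eqref{eq:budget}, we have
$\kappa(C_0)=1/2$, and every other coalition has deficit less than $1/L$ and
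is therefore tight.

Suppose that one of these other coalitions has the third form
in~\eqref{eq:forms}. Only followers in $A_j^\eta$ can be adjacent to all its
hubs, so $|C|-r\le h$. As $r\ge1$, inequality~\eqref{eq:tight} gives
$\delta(C)\ge1/(h+1)\ge1/L$, a contradiction. Thus $X\subseteq C_0$. Since
$\kappa(C_0)=1/2$ and followers have degree at most $q$, we have
$\pi(C_0)\le q$. So $C_0$ has no hub outside $X$.

By~\eqref{eq:forms}, for each $j$ there is now a sign $\eps_j$ such that
$\mathcal C^*$ has a coalition $D_j$ with hub set $\{c_j,y_j^{\eps_j}\}$ and
a coalition $D'_j$ with hub set $\{y_j^{-\eps_j}\}$. Together with $C_0$,
these are all the coalitions.

\medskip\noindent\emph{Step 3: the followers.}
By Proposition~\ref{prop:conn}, every follower has a neighbor in its own
coalition. In particular $F\subseteq C_0$ and $B_j^{\eps_j}\subseteq D_j$.
Suppose that $D_j$ has $i$ further followers. Each has one neighbor in $D_j$,
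so
\[
\delta(D_j)\ge2-\frac{2t+i}{t+2+i}=\frac{4+i}{t+2+i}.
\]
This bound is $4/(t+2)$ for $i=0$. For $i\ge1$ it is at least
\[
\frac5{t+3}=\frac4{t+2}+\frac{t-2}{(t+2)(t+3)}\ge\frac4{t+2}+\frac1{4t^2}.
\]
The coalition $D'_j$ is a star contained in
$\{y_j^{-\eps_j}\}\cup B_j^{-\eps_j}\cup A_j^{-\eps_j}$, so
$\delta(D'_j)=1/|D'_j|\ge1/(t+h+1)$. If the containment is proper, then
$t+h+1\le2t$ gives
\[
\delta(D'_j)\ge\frac1{t+h}\ge\frac1{t+h+1}+\frac1{4t^2}.
\]
Finally, $\delta(C_0)\ge1/2$. So if some $D_j$ or $D'_j$ differed from its
counterpart in $\mathcal C_\eps$, the total deficit would be at least
$\delta_0+1/(4t^2)$, contrary to~\eqref{eq:budget}. All remaining vertices
lie in $C_0$, and hence $\mathcal C^*=\mathcal C_\eps$. \qed
\end{proof}

\begin{theorem}\label{th:main}
\SWP{} on bipartite graphs is W[1]-hard parameterized by the treewidth $w$.
Unless ETH fails, it cannot be solved in time $f(w)\,n^{o(2^w)}$ for any
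computable function $f$. Both statements also hold with treedepth in place of
treewidth.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:vp} to an instance of {\sf Multicolored Clique}, and
build $G$. By Lemmas~\ref{lem:value} and~\ref{lem:canon}, the optimal welfare
is at least $\Phi$ if and only if $\sum_j\eps_jv_j=0$ for some $\eps$, that
is, if and only if the clique exists. The graph has $n\le f(k)\,\nu^{O(1)}$
vertices. By~\eqref{eq:tw} and the bound preceding it, its treewidth and
treedepth are at most $\log_2k+O(1)$. This is a parameterized reduction with
$2^w=O(k)$. An $f(w)\,n^{o(2^w)}$-time algorithm would therefore solve
{\sf Multicolored Clique} in time $f(k)\,\nu^{o(k)}$. \qed
\end{proof}

\section{Hardness results of \SWP{} for small vertex cover and for 3-regular
graphs}\label{sec:more}
The graph of Section~\ref{sec:main} has a large vertex cover number, because
each vector has its own hubs. With three coalitions of the form in
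Lemma~\ref{lem:core}, one for each color of a 3-coloring, logarithmically
many hubs in total are enough for NP-hardness.

\begin{theorem}[*]\label{th:vc}
\SWP{} is NP-hard on bipartite graphs with vertex cover number
$\tau=O(\log n)$. Unless ETH fails, it cannot be solved in time
$n^{2^{o(\tau)}}$, and in particular not in time $2^{2^{o(\tau)}}n^{O(1)}$.
\end{theorem}

Our last theorem concerns the degree. Graphs of maximum degree 2 have
treewidth at most 2, so Theorem~\ref{th:alg} handles them in polynomial time.
At degree 3 the problem is hard even if the graph looks like a tree around
every vertex.

\begin{theorem}[*]\label{th:cubic}
For every fixed $\gamma$, \SWP{} is NP-hard on 3-regular graphs of girth at
least $\gamma$.
\end{theorem}

\appendix
\section{Omitted proof in Section~\ref{sec:main}}
\noindent\textbf{Lemma~\ref{lem:vp}.} \emph{An instance of {\sf Multicolored
Clique} can be transformed in time $f(k)\,\nu^{O(1)}$ into an equivalent
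instance of {\sf Vector Partition} with $d=2k+2$ and
$N,\beta\le f(k)\,\nu^{O(1)}$.}

\begin{proof}
We follow~\cite[Section 4]{ALW}, with points on a parabola in place of a
sum-free set. Assume $k\ge2$, and name the vertices $1,\dots,\nu$. An
\emph{item} is a vertex, or an edge between two different sets $V_i$. A
vertex of $V_i$ has type $\{i\}$, and an edge between $V_i$ and $V_j$ has
type $\{i,j\}$. Number the $\lambda=k+\binom k2$ types by
$0,\dots,\lambda-1$.

Each item gets a vector with two initial coordinates and one pair of
coordinates for each $i\in[k]$. The initial coordinates of an item of type
number $c$ are $1$ and $(\lambda+1)^c$. A vertex $x\in V_i$ has
$-(k-1)(x,x^2)$ in pair $i$. An edge with ends $x\in V_i$ and $y\in V_j$ has
$(x,x^2)$ in pair $i$ and $(y,y^2)$ in pair $j$. All other entries are $0$.
The target vector $b$ has initial coordinates $\lambda$ and
$\sum_{c<\lambda}(\lambda+1)^c$, and is $0$ elsewhere.

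The vertices and edges of a multicolored clique sum to $b$. Conversely, a set
of items with sum $b$ has $\lambda$ members. By uniqueness of representation
in base $\lambda+1$, it has one item of each type. Let $x$ be its vertex in
$V_i$, and let $x_1,\dots,x_{k-1}$ be the ends in $V_i$ of its edges. Then
$\sum_\ell x_\ell=(k-1)x$ and $\sum_\ell x_\ell^2=(k-1)x^2$, so
$\sum_\ell(x_\ell-x)^2=0$. Hence the items form a clique.

Let $v_1,\dots,v_{N-1}$ be the item vectors, and put
$v_N=\sum_{j<N}v_j-2b$. In a solution of {\sf Vector Partition} we may assume
$\eps_N=+1$. Then
\[
\sum_{j\le N}\eps_jv_j=2\Bigl(\sum_{j<N,\ \eps_j=+1}v_j-b\Bigr),
\]
so the instances are equivalent. The bounds on $d$, $N$ and $\beta$ follow
from the construction. \qed
\end{proof}

\section{Omitted proofs in Section~\ref{sec:more}}
\subsection{Graphs with small vertex cover}
\noindent\textbf{Theorem~\ref{th:vc}.} \emph{\SWP{} is NP-hard on bipartite
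graphs with vertex cover number $\tau=O(\log n)$. Unless ETH fails, it cannot
be solved in time $n^{2^{o(\tau)}}$, and in particular not in time
$2^{2^{o(\tau)}}n^{O(1)}$.}

\begin{proof}
We reduce from 3-coloring of graphs of maximum degree 4, which is
NP-complete~\cite{GJS}. Let $H$ be such a graph on $N$ vertices.

\medskip\noindent\emph{Reduction.}
As in~\cite{Alon}, we first find independent sets $I_1,\dots,I_q$ of $H$,
with $q=O(\log N)$, such that any two equal or nonadjacent vertices lie in a
common $I_i$. Select each vertex independently with probability $1/2$, and
keep the selected vertices that have no selected neighbor. This independent
set contains a given such pair with probability at least $2^{-10}$. The
method of conditional expectations thus finds, in polynomial time, an
independent set covering at least a $2^{-10}$ fraction of the pairs not yet
covered. So $O(\log N)$ rounds suffice. The sets $Y_v=\{i\mid v\in I_i\}$ are
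nonempty, and $Y_u\cap Y_v=\emptyset$ if and only if $uv\in E(H)$.

Let $L=3q+N$ and $M=4L^3$. For each $c\in[3]$, take a complete bipartite
graph with sides $X_c=\{x_{c,1},\dots,x_{c,q}\}$ and $F_c$, where $|F_c|=M$.
Add $V(H)$ as an independent set, and join $v$ to $x_{c,i}$ for all $c\in[3]$
and $i\in Y_v$. The resulting graph $G$ is bipartite. Its $3q$ \emph{hubs},
the vertices of $X_1\cup X_2\cup X_3$, form a vertex cover.

For a coalition $C$ with hub set $J$, let $\delta(C)=|J|-\sigma(G[C])$.
Optimal partitions minimize the total of this deficit. Put
\[
b=3q^2+\frac43\sum_{v\in V(H)}(q-|Y_v|)\le L^2 .
\]
We claim that $H$ is 3-colorable if and only if some partition has total
deficit at most $3/2+b/M$.

A map $\chi:V(H)\to[3]$ defines a partition into the three coalitions
$X_c\cup F_c\cup\chi^{-1}(c)$, whose sizes lie between $M$ and $M+L$. Let
$\mu$ be the number of monochromatic edges of $H$. By Lemma~\ref{lem:core},
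the total deficit of this partition lies between
\begin{equation}\label{eq:vc}
\frac32+\frac{b+\mu/2}{M+L}\qquad\text{and}\qquad\frac32+\frac{b+\mu/2}{M}.
\end{equation}

\noindent($\Rightarrow$) For a proper coloring, $\mu=0$, and we use the upper
bound in~\eqref{eq:vc}.

\medskip\noindent($\Leftarrow$) Take an optimal partition. Its total deficit
is at most $3/2+b/M<7/4$. By~\eqref{eq:surplus}, every coalition satisfies
\[
\delta(C)\ge\frac12+\frac1{|C|}\sum_{u\in C}|J\setminus N_G(u)|\ge\frac12 ,
\]
where $N_G(u)$ is the neighborhood of $u$. So there are at most three
coalitions. For each $c$, choose a coalition $C_c$ with at least $M/3$
vertices of $F_c$. It meets $X_c$ by Proposition~\ref{prop:conn}.

Suppose that $C_c$ meets $j$ of the sets $X_1,X_2,X_3$. Each of its vertices
outside $V(H)$ is nonadjacent to at least $j-1$ of its hubs. These vertices
make up at least a fraction $1-3N/M\ge3/4$ of $C_c$, so
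$\delta(C_c)\ge\frac12+\frac34(j-1)$. If $j\ge2$, then $\delta(C_c)\ge5/4$,
so there is no other coalition. But then $j=3$ and $\delta(C_c)\ge2$, which
is impossible. Hence $j=1$.

It follows that $C_1,C_2,C_3$ are distinct and are the only coalitions. Thus
$X_c\subseteq C_c$, and $F_c\subseteq C_c$ by Proposition~\ref{prop:conn}. So
the partition is defined by a map $\chi$. Since $M>2bL$, we have
$(b+1/2)/(M+L)>b/M$. The lower bound in~\eqref{eq:vc} now forces $\mu=0$,
which proves the claim.

\medskip
We have $N\le n\le N^{O(1)}$ and $\tau=O(\log N)$. An algorithm with running
time $n^{2^{o(\tau)}}$ would solve an NP-complete problem in time
$2^{N^{o(1)}}$, contradicting ETH. \qed
\end{proof}

\subsection{3-regular graphs}
\noindent\textbf{Theorem~\ref{th:cubic}.} \emph{For every fixed $\gamma$,
\SWP{} is NP-hard on 3-regular graphs of girth at least $\gamma$.}

\begin{proof}
We may assume $\gamma\ge17$. A \emph{perfect code} is a vertex set that meets
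every closed neighborhood exactly once. It is NP-complete to decide whether a
3-regular graph $H$ has one~\cite{Kra}. We first increase the girth, and then
relate perfect codes to the welfare.

\medskip\noindent\emph{Reduction.}
Take a 3-regular graph of girth at least $\gamma$~\cite{ES}, and let
$\Gamma_0$ be its bipartite double cover. By K\H{o}nig's theorem, $\Gamma_0$
has a proper edge coloring $c$ by the three nonzero elements of
$\mathbb Z_2^2$. Define $\Gamma$ on $V(\Gamma_0)\times\mathbb Z_2^2$ by
joining $(u,\alpha)$ to $(v,\alpha+c(uv))$ for every edge $uv$ and every
$\alpha$. As a covering graph of $\Gamma_0$, the graph $\Gamma$ is 3-regular
and has girth at least $\gamma$. Its order is divisible by 4, and the second
coordinate partitions its vertices into four perfect codes.

Fix an edge $ab$ of $\Gamma$. Replace each edge $uv$ of $H$ by a new copy of
$\Gamma-ab$ together with the edges $ua$ and $bv$. The resulting graph $G$ is
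3-regular. A cycle either stays in one copy or crosses a copy from $a$ to
$b$, so $G$ has girth at least $\gamma$.

A perfect code $D$ of $H$ extends to one of $G$ as follows. In the copy for
$uv$, take the code containing $b$ if $u\in D$, the code containing $a$ if
$v\in D$, and a code containing neither $a$ nor $b$ otherwise.

Conversely, let $D$ be a perfect code of $G$, and let $S$ be the vertex set
of the copy for $uv$. Counting the code vertices in the closed neighborhoods
of the vertices of $S$ gives
\[
|S|=4|D\cap S|-|D\cap\{a,b\}|+|D\cap\{u,v\}| .
\]
Since 4 divides $|S|$, the last two cardinalities are equal. As $D$ is
independent, it follows that $u\in D$ if and only if $b\in D$, and $v\in D$
if and only if $a\in D$. Hence $D\cap V(H)$ is a perfect code of $H$.

\medskip\noindent\emph{Welfare.}
Let $C$ be a coalition of size $s\ge2$ in an optimal partition of $G$. Each
vertex has at most 9 other vertices within distance 2, so $G[C]$ has at least
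$s(s-10)/2$ far pairs. Its surplus is nonnegative, and thus
\[
\frac s2\le W(G[C])\le\frac{3s}2-\frac{s(s-10)}6 .
\]
This gives $s\le16<\gamma$. So every coalition of an optimal partition
induces a tree. By~\eqref{eq:surplus}, a tree on $s\ge1$ vertices has surplus
at most $1/2-1/s\le s/16$, and the surplus equals $s/16$ only for $K_{1,3}$.
Therefore the optimal welfare of $G$ is at least $9n/16$ if and only if
$V(G)$ can be partitioned into copies of $K_{1,3}$. Since $G$ is 3-regular
and triangle-free, this happens exactly when $G$ has a perfect code. \qed
\end{proof}

\end{document}
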